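# Iterated Logarithms in the Aggregate Homotopy Method for Analytic Multi-objective Max-min Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how fast the aggregate homotopy path of a convex multi-objective program approaches its end as the parameter $t$ tends to zero. For analytic data with positive objectives and $m$ constraints, every regular path converges, with error at most a negative power of the $(m-1)$-fold iterated logarithm of $1/t$. This number of logarithms is attained for every $m\ge2$ by a problem with three linear objectives and a specially chosen regular starting point. Such starting points are exceptional: for analytic data and almost every starting point, the variables and weights converge at a power rate. With only finitely many derivatives, the path can lack an end point for every starting point.**

***Index Terms*—multi-objective optimization, homotopy method, aggregate function, convergence rate, lower bound**

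## I. Introduction

A homotopy method obtains a solution as the limit of a curve. Probability-one homotopies [2] led to the combined homotopy interior point method [3]. Yu, Feng and Zhang [4] merged the constraints of that method into one aggregate (log-sum-exp) function. He, Dong, Tan and Liu [1] carried the construction over to several objectives.

Consider convex objectives $f_1,\dots,f_p$ on $\Omega=\{x\mid g_j(x)\le0,\ j=1,\dots,m\}$. The minimal weak efficient solutions of [1] are the solutions of

$$\min\Big\{\max_i\lambda_if_i(x)\ \Big|\ x\in\Omega,\ \lambda\ge0,\ \sum_i\lambda_i=1\Big\}.\tag{1.1}$$

For almost every starting point, Theorem 3.1 of [1] gives a smooth path whose limit points as $t\to0^+$ satisfy the KKT conditions. It obtains an end point only when the length is assumed finite, and it gives no rate. We determine how far this can be improved. Put

$$L_0=1/t,\qquad L_{j+1}=\ln L_j .$$

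1. For analytic data and every regular starting point, the path has finite length and error $O(L_q^{-\alpha})$ for some $\alpha>0$. Here $q=m+p-2$ in general, and $q=m-1$ for positive objectives (Theorem 3.1).
2. For every $m\ge2$, there is an analytic problem with three positive linear objectives, and a regular starting point, for which the error has exact order $1/L_{m-1}$ (Theorem 4.1). This lower bound is the main result.
3. For analytic data and almost every starting point, the error in $(x,\lambda)$ is $O(t^\alpha)$ for some $\alpha>0$ (Theorem 3.2).
4. No finite order of smoothness guarantees an end point, even for one starting point (Proposition 4.1). In that example the objectives vanish at the solution.

The rates known for related paths are powers of $t$. Cominetti and San Martín [5] proved that the exponential penalty path of a linear program is asymptotically straight, and Weed [6] gave explicit estimates for the entropic penalty. Central paths of analytic convex programs were studied in [7], and worst-case power rates for semidefinite programs in [8]. Gilbert, Gonzaga and Karas [9] constructed oscillating central paths from nonanalytic data; item 4 is in the same spirit.

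The existence of *some* iterated logarithm in item 1 follows from van den Dries and Miller [10]. Our count of the logarithms uses the Hardy field method of Rosenlicht [14] and of Lion, Miller and Speissegger [15]. These general results do not say whether a logarithmic rate ever occurs on an aggregate homotopy path. We know of no earlier example of such a rate with analytic data, and of no earlier form of item 3.

Section II collects the assumptions and tools. Section III proves the upper bounds. Section IV constructs the examples and traces their paths.

## II. Preliminaries

We use the following assumptions.

(A1) The $f_i,g_j$ are convex and $C^3$ on an open convex set $D\subset R^n$. The set $\Omega=\{x\in D\mid g(x)\le0\}$ is compact and contains a strictly feasible point.

(A2) The $f_i,g_j$ are real analytic on $D$.

(A3) Every $f_i$ is positive on $\Omega$.

Assumption (A1) holds throughout. Reference [1] also assumes the weak normal cone condition, which follows from convexity, and linear independence of the active constraint gradients. Our examples satisfy both. Our upper bounds do not need independence.

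Fix $\theta\in(0,1]$. The aggregate functions and their weights are

$$F=\theta t\ln\sum_i e^{\lambda_if_i(x)/\theta t},\qquad G=G(x,\theta t)=\theta t\ln\sum_j e^{g_j(x)/\theta t},$$

$$\theta t\ln\pi_i=\lambda_if_i-F,\qquad \theta t\ln y_j=g_j-G,\qquad \sum_i\pi_i=\sum_jy_j=1.\tag{2.1}$$

We write $A\asymp B$ if $A/B$ stays between positive constants, and $A\sim B$ if $A/B\to1$. *Subanalytic* means globally subanalytic, that is, definable in $R_{\rm an}$. *Definable* means definable in $R_{\rm an,exp}$. Under (A2), the data and their derivatives are subanalytic near $\Omega$.

**Lemma 2.1** (see [10–12]) Both structures are o-minimal. In particular, they admit $C^2$ cell decomposition and curve selection, and the number of connected components is bounded in each definable family. A definable function of $t$ is $C^1$ and monotone for small $t>0$. A subanalytic function of $t$ has a convergent Puiseux expansion at $0^+$.

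**Lemma 2.2** (valuation inequality, see [11, Section 3], [13]) Let $\gamma(t)$ be a definable curve in a subanalytic set $X$. Take more than $\dim X$ subanalytic functions that are nonzero along $\gamma$. Then some product of their integer powers, with exponents not all zero, has a finite nonzero limit along $\gamma$ as $t\to0^+$.

The next lemma follows the method of [14, 15].

**Lemma 2.3** Let $\gamma(t)$ be a definable curve, with $t$ as one coordinate, in a subanalytic set of dimension at most $q+1$. Suppose that $\gamma'=V(\gamma)$ for a subanalytic map $V$. If $\varphi$ is subanalytic and $\varphi(\gamma(t))\to0$, then $\varphi(\gamma(t))=O(L_q^{-\alpha})$ for some $\alpha>0$.

Proof: The germs of subanalytic functions along $\gamma$ form a field $\mathcal K$. Each such function is $C^1$ on a cell containing the tail of $\gamma$. Since $\gamma'=V(\gamma)$, the field is closed under differentiation. In the rest of this proof, primes denote derivatives with respect to $1/t$, so that $L_{j+1}'=1/(L_0\cdots L_j)$.

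If the claim fails, then $\chi=1/|\varphi(\gamma)|\in\mathcal K$ tends to infinity and $\ln\chi=o(L_{q+1})$. We construct $\varphi_j\in\mathcal K$ with $\varphi_j\sim L_j$ for $0\le j\le q$, starting from $\varphi_0=1/t$.

Let $1\le j\le q$. For every $\varepsilon>0$, eventually

$$L_j'/L_j^{1+\varepsilon}\le\chi'/\chi\le L_j'/L_j .$$

Indeed, each inequality eventually holds or eventually fails. Failure of the first makes $\chi$ bounded, and failure of the second gives $\ln\chi\ge L_{j+1}-O(1)$.

Hence $\psi=\chi/(\chi'\varphi_0\cdots\varphi_{j-1})\in\mathcal K$ satisfies $\ln\psi\sim L_{j+1}$. The ratio of the derivatives has a limit by Lemma 2.1, so l'Hôpital's rule gives $\psi'/\psi\sim L_{j+1}'$. We can therefore take $\varphi_j=\psi/(\psi'\varphi_0\cdots\varphi_{j-1})$.

The logarithms of the $q+2$ functions $\varphi_0,\dots,\varphi_q,\chi$ tend to infinity, and each is negligible compared with the preceding one. This contradicts Lemma 2.2. ∎

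## III. Main Results

Write $w=(x,\lambda,u,\xi,h)$ and $z=(x,\lambda)$. A *starting point* $w^0$ has $G(x^0,\theta)<0$, positive $\lambda^0,u^0,\xi^0$, $\sum\lambda_i^0=1$ and $h^0=0$. Put

$$\kappa=-u^0G(x^0,\theta),\qquad c_i=\xi_i^0\lambda_i^0 .$$

We use $(z^0,\kappa,c)$ as coordinates on the starting points. With $e=(1,\dots,1)^T$ and $\circ$ the componentwise product, the homotopy of [1] is

$$H(w,t)=\begin{bmatrix}(1-t)(\nabla_xF+u\nabla_xG)+t(x-x^0)\\ (1-t)(\nabla_\lambda F-\xi)-he+t(\lambda-\lambda^0)\\ 1-\sum_i\lambda_i\\ uG+\kappa t\\ \xi\circ\lambda-tc\end{bmatrix}.\tag{3.1}$$

A *zero* is a solution of $H=0$ with $0<t\le1$ and $\lambda,u,\xi>0$. The starting point is *regular* if $DH$ has full rank at every zero.

For $t<1$ put $s=t/(1-t)$, $\eta=h/(1-t)$ and $v_j=uy_j$. The first two rows become

$$\sum_i\pi_i\lambda_i\nabla f_i+\sum_jv_j\nabla g_j+s(x-x^0)=0,\tag{3.2}$$

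$$\pi_if_i-c_it/\lambda_i+s(\lambda_i-\lambda_i^0)=\eta .\tag{3.3}$$

Zeros correspond to critical points in $z$, subject to $\sum\lambda_i=1$, of

$$\Psi=\frac{1-t}{t}F-(1-t)\Big(\kappa\ln(-G)+\sum_ic_i\ln\lambda_i\Big)+\frac12\|z-z^0\|^2.\tag{3.4}$$

The first lemma is essentially in [1]. We include the proof because we need uniform bounds.

**Lemma 3.1** The zeros are bounded, uniformly for starting points in a compact set. Almost every starting point is regular. For a regular starting point, the component $\Gamma$ of the zero set through $(w^0,1)$ is a smooth half-open arc along which $t\to0$.

Proof: Multiply (3.2) by $x-x^0$ and (3.3) by $\lambda_i-\lambda_i^0$, and add. The gradient of $F$ is bounded, and $\xi^T\lambda=t\sum c_i$. Since $G$ is convex in $x$ and nondecreasing in $t$,

$$u\nabla_xG^T(x-x^0)\ge-\kappa t+u|G(x^0,\theta)|.$$

Thus $u|G(x^0,\theta)|+\xi^T\lambda^0\le C$. This bounds $u$ and $\xi$, and then $h$. It also gives $-G\ge t/C'$ and $\lambda_i\ge t/C'$. Hence the zeros with $t\ge t_1>0$ form a compact set.

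The derivative of $H$ with respect to $(z^0,\kappa,c,h,\lambda_1)$ is onto. The parametric Sard theorem [2] therefore gives regularity almost everywhere. At $t=1$ the only zero is $w^0$, and $\partial_wH$ is nonsingular there. The last claim follows from the classification of one-dimensional manifolds. ∎

**Lemma 3.2** Suppose that $t\to0$ and $x\to x^*$ along a sequence of zeros, with all $f_i(x^*)>0$. Then $\lambda_i$ and $\pi_i$ both tend to $f_i(x^*)^{-1}/\sum_lf_l(x^*)^{-1}$.

Proof: Pass to a subsequence on which $w$ and $\pi$ converge. If $\pi_i^*>0$, then (2.1) gives $\lambda_i^*f_i=\max_l\lambda_l^*f_l>0$. Hence $\xi_i^*=0$ and $h^*=\pi_i^*f_i>0$. At least one such index exists, so $\pi_l^*f_l=h^*+\xi_l^*>0$ for every $l$. Therefore both $\lambda_i^*f_i$ and $\pi_i^*f_i$ are independent of $i$. ∎

**Theorem 3.1** (every regular starting point) Assume (A1) and (A2), and let $w^0$ be regular. Then $\Gamma$ has finite length, its tail is a graph $w(t)$ with a limit $w^*$, and

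$$\|w(t)-w^*\|=O(L_q^{-\alpha})$$

for some $\alpha>0$, with $q=m+p-2$. Under (A3) one can take $q=m-1$.

Proof: The arc $\Gamma$ is definable, so the critical set of $t$ on $\Gamma$ is a finite union of points and subarcs. It contains no tail, because $t$ is positive and tends to zero. Thus the tail is a graph on which $\partial_wH$ is nonsingular. Its coordinates are bounded and eventually monotone, which gives convergence and finite length.

Now treat $\zeta=(w,F,G,\pi,y)$ as independent unknowns. Write $H=0$ in these unknowns and adjoin (2.1). The equations (2.1) determine $(F,G,\pi,y)$ with a nonsingular Jacobian. Hence the enlarged square system has a nonsingular Jacobian in $\zeta$ along the tail.

If a weight $\pi_i$ or $y_j$ has a positive limit, its logarithm can be restricted to a compact interval, and its equation is then subanalytic. At least one $\pi_i$ and one $y_j$ have positive limits. Under (A3), all $\pi_i$ do, by Lemma 3.2.

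Delete the equations of the other weights; there are at most $q$ of them. The points where the remaining equations hold with full rank form a subanalytic manifold of dimension at most $q+1$. It contains $\gamma(t)=(\zeta(t),t)$.

Finally, differentiate the whole system, and use (2.1) to remove the logarithms from the coefficients. Cramer's rule expresses $\zeta'$ as a subanalytic function of $\gamma$. Apply Lemma 2.3 to $\|w-w^*\|$. ∎

For generic starting points much more is true. The proof rests on an expansion of

$$\Phi=\sum_i\pi_i\lambda_if_i+\sum_jv_j(g_j-G).$$

The finiteness argument below is modeled on the characteristic exponents of Kurdyka, Mostowski and Parusiński [16].

**Lemma 3.3** Assume (A1) and (A2). Fix $\kappa,c$ and a compact set $U$ of admissible $z^0$. There are $\varepsilon\in(0,1)$, $C>0$ and a finite set $\mathcal E\subset R^2$ such that every zero with $z^0\in U$ and $t$ sufficiently small satisfies

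$$|\Phi-A-Bt|\le Ct^{1+\varepsilon}\quad\text{for some }(A,B)\in\mathcal E.$$

Proof: For index sets $I,J$, define an analytic function of the independent variables $\zeta=(x,\lambda,\pi_I,v_J,\sigma,F,\eta)$ by

$$\Phi_{IJ}=F+\sum_{i\in I}\pi_i(\lambda_if_i-F)+\sum_{j\in J}v_j(g_j+\sigma)-\eta\Big(\sum_i\lambda_i-1\Big).$$

At a zero, take $\sigma=-G$, $I=\{i\mid\pi_i\ge t^2\}$ and $J=\{j\mid y_j\ge t^2\}$. Then $\Phi_{IJ}=\Phi+O(t^2)$. By (2.1), (3.2), (3.3) and $u=\kappa t/\sigma$,

$$\Big\|d\Phi_{IJ}-t\Big(\kappa\frac{d\sigma}{\sigma}+\sum_ic_i\frac{d\lambda_i}{\lambda_i}\Big)\Big\|\le Kt\tag{3.5}$$

holds with $K=O(L_1)$. It suffices to treat one pair $I,J$.

Let $Z_K$ be the set of $(\zeta,t)$ satisfying (3.5), with $x\in\Omega$, $\sigma,\lambda>0$, $0<t<1/2$ and $\|\zeta\|$ below a fixed bound supplied by Lemma 3.1. This is a subanalytic family in $K$.

Fix $K$ and consider a subanalytic arc $(\zeta(t),t)$ in $Z_K$. By Puiseux expansion, $t\zeta'\to0$, while $t\sigma'/\sigma$ and $t\lambda_i'/\lambda_i$ have rational limits. So (3.5) gives

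$$\Phi_{IJ}=A+Bt+o(t),\qquad B\in\kappa\mathbb Q+\sum_ic_i\mathbb Q .$$

At $\zeta(0^+)$ all partial derivatives of $\Phi_{IJ}$ vanish, except possibly those in the variables $\sigma,\lambda_i$ that are zero there. Thus $A$ is a critical value of $\Phi_{IJ}$ on a coordinate subspace.

Let $\mathcal E$ be the set of pairs $(A,B)$ obtained from all $K$ and all such arcs. By curve selection, $(A,B)\in\mathcal E$ exactly when, for some $K$, the origin lies in the closure of

$$\{(t,(\Phi_{IJ}-A-Bt)/t)\mid(\zeta,t)\in Z_K\}.$$

Hence $\mathcal E$ is subanalytic. Its first projection has measure zero by Sard's theorem, and its second is countable. Both projections are therefore finite.

Let $t_*(K)$ be the supremum of the $t_1\in[0,1/2]$ such that all points of $Z_K$ with $t<t_1$ satisfy $|\Phi_{IJ}-A-Bt|\le t/K$ for some $(A,B)\in\mathcal E$. If $t_*(K)=0$, curve selection gives an arc that violates this inequality for its own pair, which is impossible.

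So $t_*$ is positive and subanalytic. There is then an $N\ge2$ with $t_*(K)>K^{-N}$ for large $K$. For small $t$, the zeros satisfy (3.5) with $K=t^{-1/N}$. This proves the lemma with $\varepsilon=1/N$. ∎

**Theorem 3.2** (almost every starting point) Assume (A1) and (A2). For almost every starting point there is an $\alpha>0$ such that

$$\|x(t)-x^*\|+\|\lambda(t)-\lambda^*\|=O(t^\alpha).$$

Proof: The zeros at which $\partial_wH$ is nonsingular form a definable set with finite fibers over $(w^0,t)$. Apply cell decomposition. Outside a null set, the starting points are covered by countably many compact boxes over which this set consists, for $0<t<t_1$, of finitely many $C^2$ graphs. For a regular starting point, the tail of $\Gamma$ lies on one of them.

Fix a graph and fix $(\kappa,c)$. Let $U$ be the corresponding box of points $z^0$, in orthonormal coordinates on $\sum\lambda_i^0=1$.

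Let $\psi(z^0,t)$ be the value of (3.4) on this graph. Since $z$ is a critical point, $\nabla_{z^0}\psi=z^0-z$ and $\partial_t\psi=\partial_t\Psi$. Moreover,

$$t\,\partial_tF=F-\sum_i\pi_i\lambda_if_i=O(t),\qquad t\,\partial_tG=G-\sum_jy_jg_j=O(t).$$

Using $-\kappa/G=u/t$ and the bounds in Lemma 3.1, we obtain

$$\partial_t\psi=-\Phi/t^2+O(L_1).$$

Decrease $t_1$ until the regions given by distinct pairs in Lemma 3.3 are disjoint. By connectedness, one pair $(A,B)$ then serves on all of $U\times(0,t_1)$. The definable function $W=\partial_t\psi+A/t^2+B/t$ satisfies

$$|W|\le Ct^{\varepsilon-1},\qquad\nabla_{z^0}W=-\partial_tz .$$

On each coordinate line in $U$, the function $W$ has a bounded number of intervals of monotonicity, uniformly in the line and in $t$. Therefore

$$\int_U\|\partial_tz\|\,dz^0\le C't^{\varepsilon-1}.$$

By Tonelli's theorem, $\int_0^{t_1}t^{-\varepsilon/2}\|\partial_tz\|\,dt$ is finite for almost every $z^0\in U$. For these points, $\|z(t)-z^*\|=O(t^{\varepsilon/2})$. Fubini's theorem in $(\kappa,c)$ completes the proof. ∎

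## IV. Tracing the Slowest Homotopy Paths

We now show that the number $m-1$ in Theorem 3.1 is exact. The example has a closed curve of optimal solutions, chosen so that the terms of order $t$ in the homotopy do not move the path along it. The position on the curve is then decided by a chain of constraints, each of which takes one more logarithm.

**Example 4.1** Let $k=m-1\ge1$ and $x=(r,b)\in(1,\infty)^3\times R^k$. The objectives are

$$f_i(x)=r_i,\qquad i=1,2,3.$$

Put $a_i=1/r_i$, $S=a_1+a_2+a_3$, $b_0=0$ and $\delta_j=b_j-b_{j-1}$. Let $P=\sum_i\omega(a_i)$, where

$$\omega(a)=-\theta a\ln a+6a+\frac{a^2}{2}-7\ln a+\frac12\Big(\frac1a-4\Big)^2 .$$

For a scalar $r=1/a\ge1$,

$$\omega''(a)=1+r^2\Big(3r^2-8r+7-\frac\theta r\Big)>0,\qquad\frac{d^2}{dr^2}\,\omega(1/r)\ge\frac{r^3-7r+9}{r^3}>0 .$$

So $P$ has a positive definite Hessian both in $a$ and in $r$. Let $\rho=3\omega(1/3)+1$. In the coordinates $a$, the set

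$$\mathcal C=\{S=1,\ P=\rho,\ b=0\}$$

is a closed plane curve of positive curvature.

Put $\hat g=S-1+\varepsilon(P-\rho)^2+\frac12\sum_j\delta_j^2$. Fix $\varepsilon>0$ so small that:

- $\hat g$ has a positive definite Hessian in $x$. This is possible because $\{r\in[1,\infty)^3\mid P\le\rho\}$ is compact.
- $\hat g<0$ at $(4,4,4,0)$, and at every point $(\tau,\tau,\tau,0)$ with $3\le\tau\le4$ and $P\ge\rho$.

For small $\varepsilon_1>0$, the convex set $D=\{\hat g<\varepsilon_1\}$ has compact closure in $(1,\infty)^3\times R^k$. Fix $x^0=(4,4,4,b^0)$ with $b^0>0$ and $\hat g(x^0)<0$.

For a small $\mu>0$, put

$$\beta=1+\mu(a_1-a_2),\qquad Q=P-\rho-\mu a_3\delta_k .$$

The $m$ constraints, numbered from $0$, are

$$g_0=S-1+\frac12\sum_{j<k}\delta_j^2+\beta\Big(\varepsilon Q^2+\frac12\delta_k^2\Big)+b_1^4\,\ell,\qquad g_j=-b_j\quad(1\le j\le k).$$

Here $\ell$ is an affine function of $(a,b)$ with coefficients in $(-\mu,\mu)$, and its coefficients of $a_1,a_2$ satisfy $\ell_1>\ell_2$.

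Multiply all constraints by a constant $M$ large enough that $G(x^0,\theta)<0$. In the equations, this only replaces $\theta$ by $\vartheta=\theta/M$ in $G$ and $y$, provided that we write $G,u$ for $G/M,Mu$. We do so below. Complete the starting point with $\lambda_i^0=1/3$, $c_i=7$ and $\kappa=1$.

**Lemma 4.1** For small $\mu$, Example 4.1 satisfies (A1)–(A3), and the active constraint gradients are independent on $\partial\Omega$. For almost every $\ell$, the starting point is regular.

Proof: As $\mu\to0$, $g_0\to\hat g$ in $C^2(\overline D)$, uniformly in $\ell$. So $g_0$ has a positive definite Hessian, is positive on $\partial D$, and is negative at $x^0$ and at $(4,4,4,0)$. This gives (A1)–(A3).

If the active gradients were dependent at a point, then $g_0=0$ there, and the point would minimize $g_0$ with some of the $b_j$ fixed at zero. This is impossible because $g_0(4,4,4,0)<0$.

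At a zero with $t<1$ we have $b_1>0$ and $v_0>0$. Variations of $\ell$ that vanish at this point change the first row of (3.1) arbitrarily and leave the other rows fixed. The other rows have a nonsingular Jacobian in $(\lambda,u,\xi,h)$, because $\Psi$ has a positive definite Hessian in $\lambda$. The parametric Sard theorem now applies. ∎

**Remark 4.1** If data on all of $R^n$ are wanted, $g_0$ extends from $\overline D$ to a smooth convex function [17]. This changes neither $\Omega$ nor the path.

Fix $\ell$ as in Lemma 4.1. By Theorem 3.1, the path has an end point.

**Lemma 4.2** For small $\mu$, the end point has $x^*\in\mathcal C$. Moreover, $v_0\to1$ and $u\to1$.

Proof: We have

$$(\partial_{a_1}-\partial_{a_2})g_0=2\varepsilon\beta Q\,[\omega'(a_1)-\omega'(a_2)]+\mu(2\varepsilon Q^2+\delta_k^2)+b_1^4(\ell_1-\ell_2).\tag{4.1}$$

The $r_i$-component of (3.2), multiplied by $r_i^2$, reads

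$$v_0\,\partial_{a_i}g_0=(\lambda_ir_i)(\pi_ir_i)+sr_i^2(r_i-4).\tag{4.2}$$

Suppose that a zero with $t<1$ has $a_1=a_2$. For this $x$, the function $\Psi$ is strictly convex in $\lambda$ and symmetric in $\lambda_1,\lambda_2$. Hence $\lambda_1=\lambda_2$ and $\pi_1=\pi_2$, so (4.2) makes (4.1) vanish. But (4.1) is positive there, because $b_1>0$. No such zero exists.

At $t=1$ we have $x'(1)=\nabla_xF+u\nabla_xG$, so (4.1) gives $(r_1-r_2)'(1)<0$. Therefore $a_1<a_2$ on all of $\Gamma$ after its starting point, and $a_1^*\le a_2^*$.

Now let $t\to0$ in (3.2) and (4.2), using Lemma 3.2 and $v_jg_j\to0$. At $x^*$ we obtain

$$v_0^*\,\partial_{a_i}g_0=S^{-2}\ \ (i=1,2,3),\qquad g_0=0,\qquad b^T\nabla_bg_0=0 .\tag{4.3}$$

The last equation is

$$\sum_{j<k}\delta_j^2+\beta\delta_k^2=2\varepsilon\beta\mu a_3Q\delta_k+O(\mu b_1^4).$$

It gives $\|b\|\le C\mu|Q|$, with $C$ independent of $\mu$ and $\ell$.

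Suppose that $Q\ne0$. Dividing $(\partial_{a_i}-\partial_{a_j})g_0=0$ by $Q$ gives $\omega'(a_i)-\omega'(a_j)=O(\mu)$. As $\mu\to0$, such solutions of (4.3) can therefore accumulate only at points $(\tau,\tau,\tau,0)$ with $\hat g=0$ and $\nabla_r\hat g\le0$.

At such a point $S\le1$, so $\tau\ge3$. Convexity and $\hat g(4,4,4,0)<0$ give $\tau<4$. Our choice of $\varepsilon$ then gives $P<\rho$. Thus $Q<0$ at $x^*$ when $\mu$ is small. Since (4.1) vanishes at $x^*$, this forces $a_1^*>a_2^*$, a contradiction.

Hence $Q=0$ and $b=0$, so $x^*\in\mathcal C$. There $\partial_{a_i}g_0=1$ and $\nabla_bg_0=0$. Consequently $v_0^*=1$ and $v_j^*=0$ for $j\ge1$. ∎

From now on all parameters are fixed, and the estimates refer to $t\to0$ along the path.

**Lemma 4.3** We have $\delta_j\sim\vartheta tL_j$ for $j=1,\dots,k$. Moreover, $2\varepsilon\beta v_0Q\sim-t$, $S=1+O(t)$ and $\lambda=a+O(t)$.

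Proof: *i) The equations for $a$.* Put $E=t+Q^2+\|b\|^2$. Since $G=-t/u$ and $y_0\to1$, we have $g_0=O(t)$, and hence $S=1+O(E)$. By (2.1) and (3.3),

$$\lambda_ir_i=F+\theta t\ln\pi_i,\qquad\pi_ir_i=\eta+7t/\lambda_i-s(\lambda_i-\tfrac13).$$

By Lemma 3.2, $\lambda_i$ and $\pi_i$ stay away from zero. Multiplying each identity by $a_i$ and summing gives $F,\eta=1+O(E)$. Then $\lambda_i,\pi_i=a_i+O(E)$, and (4.2) becomes

$$v_0\,\partial_{a_i}g_0=F\eta+t\Big[\theta\ln a_i+\frac7{a_i}-a_i+\frac13+r_i^2(r_i-4)\Big]+O(tE).$$

The bracket equals $-\omega'(a_i)$ plus a constant independent of $i$. For bounded $X\in R^3$ with $\sum X_i=0$, it follows that

$$\begin{aligned}&(2\varepsilon\beta v_0Q+t)\,X^T\nabla_aP-2\varepsilon\beta v_0Q\,\mu\delta_kX_3\\&\qquad+\mu v_0(X_1-X_2)\big(\varepsilon Q^2+\tfrac12\delta_k^2\big)=O(tE+b_1^4).\end{aligned}\tag{4.4}$$

Choose a constant $X$ with $X^T\nabla_aP(a^*)\ne0$. Then

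$$2\varepsilon\beta v_0Q+t=O(t^2+Q^2+\|b\|^2).\tag{4.5}$$

Since $Q\to0$, this gives $Q=O(t+\|b\|^2)$.

*ii) The size of $b$.* Put $\Delta_j=\delta_j$ for $j<k$, $\Delta_k=\beta\delta_k$ and $\Delta_{k+1}=0$. For $1\le j\le k$, equations (3.2) and (2.1) give

$$v_j=v_0(\Delta_j-\Delta_{j+1})+O(t+\|b\|^2),\qquad v_j\asymp e^{-b_j/\vartheta t}.\tag{4.6}$$

Multiply the first equation by $b_j$ and sum. Since

$$\sum_j b_j(\Delta_j-\Delta_{j+1})=\sum_j\Delta_j\delta_j\asymp\|b\|^2$$

and $b\to0$, we get $\|b\|^2=O(\sum v_jb_j+t\|b\|)$.

If $b_j\ge\vartheta tL_1$, then $v_j=O(t)$. Otherwise $v_jb_j=O((\|b\|+t)tL_1)$. Therefore $\|b\|=O(tL_1)$. This yields $E=O(t)$ and, with (4.5), the last three assertions of the lemma.

*iii) The chain.* Put $n_j=v_j/t$ for $0\le j\le k$, and $d_j=\delta_j/\vartheta t$. For $1\le j\le k$, (4.6) gives

$$n_j+\dots+n_k=v_0\Delta_j/t+O(1),\qquad d_j+\ln n_j=\ln n_{j-1}+O(1).\tag{4.7}$$

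All $n_j$ are positive, so the first relation bounds every $d_j$ from below. The second then gives $n_j=O(n_{j-1})$ for every $j$. Thus $n_j+\dots+n_k\asymp n_j$, and

$$n_j/C-C\le d_j\le Cn_j+C.$$

If $n_{j-1}\to\infty$, the second relation of (4.7) now forces $n_j\to\infty$. It follows that $n_j\asymp d_j\sim\ln n_{j-1}$. Starting from $n_0\sim L_0$, induction gives $d_j\sim L_j$. ∎

**Theorem 4.1** (lower bound) For every $m\ge2$ and $\theta\in(0,1]$, there is a problem in $m+2$ variables with three linear objectives, $m-1$ linear constraints and one analytic convex constraint that has the following properties. It satisfies (A1)–(A3) and the hypotheses of [1]. From a suitable regular starting point, its path converges to a minimal weak efficient solution, and

$$\|x(t)-x^*\|\asymp\|f(x(t))-f(x^*)\|\asymp\|\lambda(t)-\lambda^*\|\asymp\frac1{L_{m-1}}.$$

Proof: Take Example 4.1. In (4.4), use the vector product $X=(1,1,1)\times\nabla_aP$. This field is analytic, and it is nonzero and tangent along $\mathcal C$. The first term of (4.4) vanishes. By Lemma 4.3, what remains is

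$$(1+o(1))\,t\delta_kX_3+\big(\tfrac12+o(1)\big)\delta_k^2(X_1-X_2)=O(t^2).$$

Since $\delta_k\sim\vartheta tL_k$,

$$X_1-X_2=-\frac{2X_3+o(1)}{\vartheta L_k}.$$

Thus $X_1=X_2$ at $a^*$. Since $X\ne0$ and $\sum X_i=0$, we have $X_3(a^*)\ne0$. Hence $|X_1-X_2|\asymp1/L_k$ along the path.

On $\mathcal C$, the function $X_1-X_2$ is the derivative of $a_1-a_2$ along $X$. Its zeros are simple because $\mathcal C$ has positive curvature. By Lemma 4.3, the path is within $O(tL_1)$ of $\mathcal C$. Therefore $\|a(t)-a^*\|\asymp1/L_k$. The three estimates follow from $r_i=1/a_i$, $b=O(tL_1)$ and $\lambda=a+O(t)$.

For small $\mu$ we have $g_0\ge S-1$ on $D$. So every feasible pair in (1.1) has $\max_i\lambda_ir_i\ge1/S\ge1$. The end point has $\lambda^*=a^*$ and value $1$, so it is a global solution. ∎

**Remark 4.2** Algorithm 4.1 of [1] stops once $t$ is below a tolerance. In Example 4.1 the value of (1.1) is then accurate to $O(t)$. For small $\Delta$, however, the tail of the path is within $\Delta$ of its end point only when $L_{m-1}\ge C/\Delta$, with a fixed $C>0$. Thus $1/t$ must be at least an $(m-1)$-fold iterated exponential of $C/\Delta$.

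The last example shows that the finite length condition in [1] cannot be removed under the hypotheses of that paper.

**Example 4.2** Let $N\ge4$ be even. For small $x\in R$, put $\nu=\ln\ln(1/|x|)$, $\chi=\nu\sin\nu$ and

$$f_1=x^Ne^{\chi},\qquad f_2=x^Ne^{-\chi},\qquad f_i(0)=0,\qquad g=x(x-d).$$

As $x\to0$, we have $x^j\chi^{(j)}\to0$ for each $j\ge1$, and $e^{|\chi|}\le\ln(1/|x|)$. So for small $d>0$, the $f_i$ are convex and $C^{N-1}$ on $D=(-2d,2d)$, with $f_i'>0$ on $(0,d]$. Also $xf_i'/f_i\to N$ as $x\to0$.

**Proposition 4.1** In Example 4.2, for every $\theta$ and every starting point, $\lambda$ fails to converge along every curve of zeros on which $t\to0$. Every such curve has infinite length.

Proof: If $x$ had a positive limit point, Lemma 3.2 would make the left side of (3.2) positive along a subsequence. Hence $x\to0$.

Put $q_i=\pi_i\lambda_if_i/t$. Multiplying (3.2) by $x/t$ gives $q_1+q_2\to\kappa/N$. Multiplying (3.3) by $\lambda_i/t$ gives

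$$q_i-c_i+\frac{\lambda_i(\lambda_i-\lambda_i^0)}{1-t}=\lambda_i\frac\eta t .$$

Suppose that $\lambda\to\lambda^*$. Summing over $i$ shows that $\eta/t$ converges. Hence each $q_i$ converges, and its limit is $c_i>0$ if $\lambda_i^*=0$.

The curve passes through all small positive values of $x$. So $f_1/f_2$ tends to $0$ along one sequence and to $\infty$ along another. By symmetry, assume $\lambda_2^*>0$. Along the first sequence, eventually $\pi_1\le\pi_2$, and $q_1/q_2\to0$. Thus $q_1\to0$, which forces $\lambda_1^*>0$. The second sequence then gives $q_2\to0$. This contradicts $q_1+q_2\to\kappa/N$. ∎

In summary, for convex analytic problems with positive objectives, each aggregated constraint after the first costs exactly one logarithm in the worst case over regular starting points. A random starting point restores a power rate for $(x,\lambda)$ with probability one. We have not determined whether the count $m+p-2$ is attained without (A3), or whether convex polynomial data can produce these slow paths.
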